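\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\mathscr{BL}}
\newcommand{\cmpts}{\mathscr{K}}
\newcommand{\On}{\mathscr{O}_n}
\newcommand{\scl}[2]{\langle#1,#2\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\title{Parametric low-rank approximation without spectral gaps:\\
optimal stratifications in Hilbert spaces\\ and measurability in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal low-rank approximants, such as those produced by the Singular Value Decomposition (SVD) and the Proper Orthogonal Decomposition (POD), can jump as parameters vary. Franco showed that in separable Hilbert spaces they can still be chosen Borel measurably, and raised the questions of higher regularity and of an extension to Banach spaces. We address both, assuming no spectral gap. In Hilbert spaces, we construct an SVD whose first $n$ singular pairs are real-analytic on each piece of a locally finite stratification of the compact operators of rank at least $n$. In dimension $N$ there are $nN-n(n+1)/2+1$ pieces, and no choice of singular vectors is continuous on fewer. For operators between Banach spaces $E_1,E_2$ of dimension at least $n+2$, we prove that best rank-$n$ approximants admit a Borel selection under all equivalent norms if and only if $E_1$ is Asplund and $E_2$ is reflexive. In that case there is a selection of the first Baire class. Otherwise, Borel selection can fail along an analytic curve of finite-rank operators, each of which has a best approximant. Random variables and deep learning surrogates are also treated.
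\end{abstract}

\section{Introduction}

Low-rank approximation replaces a large object by a short sum of elementary ones. We consider two instances of it. In the first, a linear operator $A$ is to be approximated by an operator of rank at most $n$. For a compact operator between Hilbert spaces, an optimal choice is obtained by keeping $n$ terms of the Singular Value Decomposition (SVD),
$$A=\sum_{i}\sigma_i(A)\scl{\cdot}{u_i}v_i .$$
In the second, a random vector $X$ is to be approximated by one that takes its values in an $n$-dimensional subspace. For the mean square error in a Hilbert space, the answer is the Proper Orthogonal Decomposition (POD), which projects $X$ onto the leading eigenvectors of its uncentered covariance. Both problems also make sense in Banach spaces, where no such formulae are available.

\subsection{Parameter dependent problems}

When $A=A_\xi$ or $X=X_\xi$ depends on a parameter, one would like to know how regular an optimal approximant can be as a function of $\xi$. Perturbation theory \cite{kato} gives the answer as long as the relevant singular values stay apart. At crossings, continuity may be lost. Measurable choices for matrices go back to Wilcox \cite{wilcox} and Azoff \cite{azoff}. The closest work to ours is that of Franco \cite{franco}, whose general result \cite[Theorem 4]{franco} provides a Borel choice of the first $n$ singular pairs of a compact operator between separable Hilbert spaces. Continuity of the truncated SVD and of the POD projection is obtained there under the gap condition $\sigma_n>\sigma_{n+1}$. The conclusions of \cite{franco} single out two further problems: regularity of higher order, and Banach spaces.

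We strengthen Franco's theorem in both directions.

\emph{From measurable to piecewise analytic.} Under the same hypotheses, we choose the singular vectors so that the first $n$ pairs are real-analytic on the pieces of a locally finite stratification of $\{\rank A\ge n\}$ (Theorem~\ref{th:hilbert}). If the smaller of the two dimensions is $N<\infty$, the number of pieces is
$$nN-\frac{n(n+1)}2+1,$$
and this is the least possible, even if the pieces are arbitrary sets and only continuity is required.

For matrices, semialgebraic geometry yields some finite decomposition, so the points of the theorem are the exact count and the infinite-dimensional case. The lower bound uses the cup product argument of Schwarz \cite{schwarz}, which Smale \cite{smale} brought into numerical analysis. It already applies to matrices whose nonzero singular values are simple. The matching construction, based on Schubert cells, shows that crossings cost no additional piece. A related count is due to Ziegler \cite{ziegler}: $N$-fold discrete advice is necessary and sufficient to diagonalize symmetric $N\times N$ matrices. That result concerns multivalued computation, in which the output may depend on how the input is encoded, and it does not provide a single-valued selection.

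\emph{From Hilbert to Banach spaces.} We determine all pairs of Banach spaces, separable or not, for which measurable selection of best rank-$n$ approximants holds under every choice of equivalent norms (Theorem~\ref{th:class}). Either one of the spaces has dimension at most $n+1$, or the domain is Asplund and the codomain is reflexive. For random variables the exact condition is reflexivity (Theorem~\ref{th:podclass}). The positive result (Theorem~\ref{th:banach}) gives selections of the first Baire class and covers all bounded operators. For particular norms it also reaches codomains without a predual, such as $L^1(0,1)$.

Sufficiency rests on the selection theorems of Jayne and Rogers \cite{jr} and of Kuratowski and Ryll-Nardzewski \cite{krn}. Necessity takes more work, and has several predecessors. Konyagin \cite{konyagin} and Vesel\'y \cite{vesely} renormed nonreflexive spaces so that three points have no Chebyshev center. Kaufman \cite{kaufman1,kaufman2} encoded analytic sets into such norms, making the set of norm-attaining functionals, or of points with a nearest point in a subspace, non-Borel. Asplund spaces are known to be characterized by selections of the duality map \cite{jr,cmo}. We borrow the use of three-point sets and Kaufman's tightness argument. In our examples a best approximant exists for \emph{every} parameter, so that measurability is the only thing that fails.

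\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:main} contains the general theorems, followed by their parametric versions for operators and for random variables. Section~\ref{sec:nn} gives a consequence for neural networks, and Section~\ref{sec:end} concludes. Four technical lemmas are proved in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notation for operators}
All spaces are real, and $B_E$ is the closed unit ball of $E$. We write $\bl(E_1,E_2)$ and $\cmpts(E_1,E_2)$ for the bounded and the compact operators, with the operator norm, and $f\otimes y$ for the operator $x\mapsto f(x)y$. We set
$$\sigma_{n+1}(A):=\inf\{\|A-L\|:\ L\in\bl(E_1,E_2),\ \rank L\le n\},$$
and call any minimizer a \emph{best rank-$n$ approximant} of $A$. A Banach space is \emph{Asplund} if each of its separable subspaces has a separable dual. Reflexive spaces, spaces with separable dual, and finite products of Asplund spaces are Asplund.

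\paragraph{Notation for random variables}
We fix a separable probability space and an exponent $1<q<\infty$, with conjugate exponent $q'$. The Bochner space of $E$-valued random variables is denoted by $L^q_E$. For a scalar $f\in L^q$ and $y\in E$, we write $f\otimes y$ for the random variable $fy$. A random variable has \emph{rank at most $n$} if it lies almost surely in a fixed subspace of dimension at most $n$. Best rank-$n$ approximants are defined through the norm of $L^q_E$.

\subsection{Fundamentals of low-rank approximation}

Let $H_1,H_2$ be separable Hilbert spaces. For compact $A$, the numbers $\sigma_i(A)$ are the singular values. They are $1$-Lipschitz in $A$, so the set
$$\On:=\{A\in\cmpts(H_1,H_2):\rank A\ge n\}=\{\sigma_n>0\}$$
is open. A \emph{singular frame} of $A\in\On$ is an orthonormal tuple $(u_1,\dots,u_n)$ with $A^*Au_i=\sigma_i(A)^2u_i$. The vectors $v_i:=Au_i/\sigma_i(A)$ are then orthonormal and satisfy $A^*v_i=\sigma_i(A)u_i$. The truncated SVD $\sum_{i\le n}\sigma_i(A)\scl{\cdot}{u_i}v_i$ is optimal in the operator norm and in the Hilbert--Schmidt norm.

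For $X\in L^2_H$, the operator $B_X:u\mapsto\mathbb E[\scl{u}{X}X]$ is compact and positive semidefinite. Projecting $X$ onto the span of a singular frame of $B_X$ gives a best rank-$n$ approximant of $X$. The vectors of the frame are called \emph{POD modes}. See \cite[Section 2.1]{franco} for these facts.

\subsection{Selections of set-valued maps}

A map from a metric space to a Banach space is \emph{Baire one} if it is the pointwise limit, in norm, of a sequence of continuous maps. Such maps are Borel. For a set-valued map $\Phi$, we write $\Phi^-(C):=\{a:\Phi(a)\cap C\ne\emptyset\}$.

\begin{theorem}[Baire one selections]\label{th:sel}
Let $M$ be a complete metric space, and let $\Phi$ assign to each point of $M$ a nonempty closed subset of a Banach space $G$. Then $\Phi$ has a Baire one selection in each of the following cases:
\begin{itemize}
\item[a)] $G$ is the dual of an Asplund space, the values of $\Phi$ are weak$^*$ compact, and $\Phi^-(C)$ is closed for every weak$^*$ closed set $C$;
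\item[b)] $G$ is separable, and $\Phi^-(C)$ is closed for every closed ball $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Case (a) is the Jayne--Rogers theorem \cite{jr}; see also \cite[Section I.4]{dgz}. In case (b), each open set $O$ is a countable union of closed balls, so $\Phi^-(O)$ is $F_\sigma$. The theorem of \cite{krn}, applied to the field of sets that are both $F_\sigma$ and $G_\delta$, gives a selection under which open sets have $F_\sigma$ preimages. A Banach-valued map on $M$ with this property is Baire one \cite{stegall}.
\end{proof}

\section{Parameter dependent low-rank approximation}\label{sec:main}

A small example explains the construction that follows. For $\xi=(r\cos\theta,r\sin\theta)$ in the unit disc, let
$$\mathbf A_\xi=\begin{bmatrix}2+\xi_1&\xi_2\\ \xi_2&2-\xi_1\end{bmatrix}.$$
For $r>0$, the leading singular vectors are $\pm(\cos\frac\theta2,\sin\frac\theta2)$. There are two obstacles to continuity: the crossing at the origin, and the change of sign around it. One rule handles both. Choose $(0,1)$ whenever it is a leading singular vector, and otherwise choose the leading singular vector whose first coordinate is positive. The first case occurs on the closed segment $\{\xi_2=0,\ \xi_1\le0\}$, which contains the crossing. The choice is constant there and analytic elsewhere.

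In general, we shall break ties in favor of vectors with as many leading zeros as possible.

\subsection{General results}

By a \emph{stratification} we mean the partition into the level sets, or \emph{strata}, of an upper semicontinuous function with values in $\{0,1,2,\dots\}$. The strata are locally closed, and every point has a neighborhood that meets only finitely many of them. They are not required to be manifolds.

\begin{theorem}\label{th:hilbert}
Let $H_1,H_2$ be separable Hilbert spaces and let $N:=\min(\dim H_1,\dim H_2)\le\infty$. One can assign to every $A\in\cmpts(H_1,H_2)$ an SVD
$$A=\sum_{i\le\rank A}\sigma_i(A)\scl{\cdot}{u_i^A}v_i^A$$
in such a way that, for every integer $1\le n\le N$, there is an upper semicontinuous function $\omega_n:\On\to\{0,1,2,\dots\}$ with the following properties:
\begin{itemize}
\item[i)] on each stratum $\{\omega_n=k\}$, the map $A\mapsto(u_1^A,\dots,u_n^A,v_1^A,\dots,v_n^A)$ is the restriction of a real-analytic map defined on an open subset of $\cmpts(H_1,H_2)$;
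\item[ii)] $\omega_n\le D:=nN-n(n+1)/2$, so that there are at most $D+1$ strata.
\end{itemize}
This number is optimal:
\begin{itemize}
\item[iii)] if $\On$ is covered by $k$ arbitrary sets, on each of which a singular frame can be chosen continuously, then $k\ge D+1$. In particular, no such finite cover exists when $N=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
In proving (i) and (ii) we may pass to adjoints, and so assume that $\dim H_1=N$. Fix an orthonormal basis $(e_j)$ of $H_1$. Let $\Pi_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$, with $\Pi_0=0$, and let $K_j:=\ker\Pi_j$.

The \emph{pivot} of a nonzero vector is the index of its first nonzero coordinate. Let $u=(u_1,\dots,u_n)$ be orthonormal and let $U_i:=\operatorname{span}(u_1,\dots,u_i)$. By Gaussian elimination, exactly $i$ pivots occur in $U_i$, and $\dim\Pi_jU_i$ of them are at most $j$. Let $w_i$ be the pivot that occurs in $U_i$ but not in $U_{i-1}$. We call $w=(w_1,\dots,w_n)$ the \emph{type} of $u$. Thus
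\begin{equation}\label{eq:rank}
\dim\Pi_jU_i=r_{ij}(w):=\#\{a\le i: w_a\le j\}.
\end{equation}
The \emph{length} of $w$ is
\begin{equation}\label{eq:length}
\ell(w):=\sum_{i=1}^n\#\big\{1\le j<w_i:\ j\notin\{w_1,\dots,w_{i-1}\}\big\}.
\end{equation}
The $i$th summand lies between $w_i-i$ and $N-i$. Hence $\ell(w)\le D$, and only finitely many types have a given length.

\step{1}{There is an SVD of $A$ that minimizes all the numbers \eqref{eq:rank} at once.}

Let $F_c$ be the sum of the eigenspaces of $A^*A$ for its $c$ largest distinct positive eigenvalues, with $F_0=\{0\}$. Given $i\le\rank A$, let $c=c(i)$ be determined by $\dim F_{c-1}<i\le\dim F_c$. An orthonormal tuple is a singular frame exactly when $F_{c-1}\subseteq U_i\subseteq F_c$ for each $i$.

As $k=0,1,\dots$ increases, the spaces
$$F_{c-1}+(F_c\cap K_k)$$
decrease from $F_c$ to $F_{c-1}$, losing at most one dimension at a time. Let $U_i^A$ be the one of dimension $i$. These spaces increase with $i$. Take a unit vector $u_i^A\in U_i^A\ominus U_{i-1}^A$ and put $v_i^A:=Au_i^A/\sigma_i(A)$. This gives an SVD of $A$.

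For $A\in\On$, write $w(A)$ for the type of $(u^A_1,\dots,u^A_n)$. No nonzero vector of $U_i^A$ vanishes at all the coordinates $w_1,\dots,w_i$. We can therefore fix the signs of $u_1^A,u_2^A,\dots$ in turn by requiring
\begin{equation}\label{eq:sign}
\det\big(\scl{u_a^A}{e_{w_b}}\big)_{a,b\le i}>0 .
\end{equation}
The resulting vectors do not depend on $n$.

We claim that, for all $j$,
\begin{equation}\label{eq:min}
\dim\Pi_jU_i^A\le\dim\Pi_jU\qquad\text{whenever }F_{c-1}\subseteq U\subseteq F_c\text{ and }\dim U=i .
\end{equation}
Write $U_i^A=F_{c-1}+(F_c\cap K_k)$. If $j\le k$, then $\Pi_jU_i^A=\Pi_jF_{c-1}\subseteq\Pi_jU$. If $j\ge k$, then $U\cap K_j\subseteq U_i^A\cap K_j$, and the rank--nullity formula applies. This proves \eqref{eq:min}.

\step{2}{Every $A\in\On$ has a neighborhood in which each $B$ satisfies either $w(B)=w(A)$ or $\ell(w(B))<\ell(w(A))$.}

By Lemma~\ref{lem:bruhat}, it suffices to show that every sequence $A_k\to A$ in $\On$ has a subsequence along which $r_{ij}(w(A_k))\ge r_{ij}(w(A))$ for all $i\le n$ and all $j$. Pass to a subsequence such that $u_i^{A_k}$ converges weakly to some $u_i$ for each $i\le n$. Since $A$ is compact,
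$$u_i^{A_k}=\sigma_i(A_k)^{-2}A_k^*A_ku_i^{A_k}\longrightarrow\sigma_i(A)^{-2}A^*Au_i$$
in norm. Hence $(u_1,\dots,u_n)$ is a singular frame of $A$; let $U_i$ denote its partial spans. Put $m:=\max_iw_i(A)$. Lower semicontinuity of the rank of a matrix and \eqref{eq:min} give, for large $k$,
$$\dim\Pi_jU_i^{A_k}\ge\dim\Pi_jU_i\ge\dim\Pi_jU_i^A\qquad(i\le n,\ j\le m).$$
For $j=m$ the right-hand side equals $i$. Consequently all three terms equal $i$ for $j\ge m$, and the inequalities hold for every $j$.

\step{3}{On each set $\mathscr C_w:=\{A\in\On:w(A)=w\}$, the vectors $u_i^A,v_i^A$ with $i\le n$ are restrictions of real-analytic maps defined on an open set.}

We argue by induction on $i$. Suppose that $\phi_1,\dots,\phi_{i-1}$ are analytic on an open set containing $\mathscr C_w$, and that $\phi_a(A)=u_a^A$ on $\mathscr C_w$. Put $j:=w_i-1$. For $A\in\mathscr C_w$, the vectors
$$\Pi_j\phi_a(A),\qquad a<i,\quad w_a\le j,$$
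form a basis of $\Pi_jU_{i-1}^A$. Indeed, by \eqref{eq:rank}, these are precisely the indices at which $\dim\Pi_jU_a^A$ increases.

Restrict to the open set where these vectors are independent. There, the orthogonal projection $P(A)$ onto the sum of their span and $K_j$ is analytic: it equals $I-\Pi_j+V(V^*V)^{-1}V^*$, where $V$ has the vectors as columns. Set
$$R(A):=I-\sum_{a<i}\scl{\cdot}{\phi_a(A)}\phi_a(A),\qquad S(A):=\big(AR(A)P(A)\big)^*AR(A)P(A).$$
The operator $S(A)$ is compact, positive semidefinite and analytic in $A$.

Let $A\in\mathscr C_w$. Then $P(A)$ projects onto $U_{i-1}^A+K_j$, and $R(A)$ projects onto $(U_{i-1}^A)^\perp$. Therefore $\|AR(A)P(A)x\|\le\sigma_i(A)\|x\|$, with equality exactly on the subspace
$$G:=(U_{i-1}^A+K_j)\cap(F_c\ominus U_{i-1}^A).$$
By \eqref{eq:rank} we have $\Pi_jU_i^A=\Pi_jU_{i-1}^A$, so $u_i^A\in G$. If $\dim G\ge2$, then $G$ contains a nonzero $x\in U_{i-1}^A+K_{j+1}$. The space $U:=U_{i-1}^A\oplus\R x$ then lies between $F_{c-1}$ and $F_c$, and
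$$\dim\Pi_{j+1}U=\dim\Pi_{j+1}U_{i-1}^A=\dim\Pi_{j+1}U_i^A-1 .$$
This contradicts \eqref{eq:min}. Thus the largest eigenvalue of $S(A)$ is positive and \emph{simple}, with eigenvector $u_i^A$, whatever the multiplicity of $\sigma_i(A)$.

The set where the largest eigenvalue of $S(A)$ is positive and simple is open. On it, the corresponding spectral projection is analytic, being locally a contour integral of the resolvent \cite{kato}. Applying this projection to a fixed vector and normalizing, we see that the two unit eigenvectors are locally given by analytic maps. Form the determinant \eqref{eq:sign} with $\phi_1,\dots,\phi_{i-1}$ and either eigenvector, and restrict to the open set where it is nonzero. Exactly one eigenvector makes it positive, and we call this one $\phi_i(A)$. Then $\phi_i$ is analytic and equals $u_i^A$ on $\mathscr C_w$.

Finally, $v_i^A$ is the restriction of $A\phi_i(A)/\|A\phi_i(A)\|$, which is analytic where $A\phi_i(A)\ne0$.

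\step{4}{Statements (i) and (ii) hold with $\omega_n(A):=\ell(w(A))$.}

We already know that $\omega_n\le D$, and Step 2 gives upper semicontinuity. A stratum is a finite union of sets $\mathscr C_w$. By Step 2, none of these meets the closure of another. For each nonempty one, intersect the open set of Step 3 with the set of operators strictly closer to $\mathscr C_w$ than to the others. The resulting open sets are disjoint and cover the stratum, so the analytic maps defined on them combine into one.

\step{5}{Statement (iii) holds.}

Take an integer $m$ with $n\le m\le N$, and identify $\R^m$ with a subspace of both $H_1$ and $H_2$. Let $\mathcal F$ be the manifold of $n$-tuples of mutually orthogonal lines in $\R^m$, and let $P_i$ be the orthogonal projection onto the $i$th line. The formula $\sum_i(n+1-i)P_i$ embeds $\mathcal F$ in $\On$. A singular frame of such an operator is a choice of a unit vector in each line.

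A cover as in (iii) thus gives $k$ sets covering $\mathcal F$, on each of which all $n$ tautological line bundles have continuous unit sections. By Lemma~\ref{lem:section}, we may take these sets to be open. Let $x_i\in H^1(\mathcal F;\mathbb Z_2)$ be the first Stiefel--Whitney class of the $i$th bundle. Each $x_i$ vanishes on each of the $k$ open sets, so it lifts to the cohomology relative to any one of them. A product of $k$ such classes, with repetitions allowed, therefore comes from $H^k(\mathcal F,\mathcal F;\mathbb Z_2)=0$.

On the other hand, choosing the lines one at a time exhibits $\mathcal F$ as an iterated projective bundle with fibers $\R P^{m-1},\dots,\R P^{m-n}$. The class $x_i$ generates the cohomology ring of the $i$th fiber. By the Leray--Hirsch theorem \cite[Section 4.D]{hatcher}, the monomials $\prod_ix_i^{d_i}$ with $0\le d_i\le m-i$ form a basis of $H^*(\mathcal F;\mathbb Z_2)$. In particular $\prod_ix_i^{m-i}\ne0$, whence
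$$k>\sum_{i=1}^n(m-i)=nm-\frac{n(n+1)}2 .$$
Take $m=N$, or let $m\to\infty$ if $N=\infty$.
\end{proof}

\begin{remark}\label{rem:closed}
Put $u_i^A=0$ and $v_i^A=0$ for $i>\rank A$. The strata of $\On$, the sets $\{\rank A=r,\ \omega_r=k\}$ for $1\le r<n$, and $\{0\}$ are locally closed, hence $F_\sigma$. Thus all of $\cmpts(H_1,H_2)$ is a countable union of closed sets on which the first $n$ pairs are continuous. In particular these pairs are Borel, which recovers \cite[Theorem 4]{franco}. The identity $u_i^A=v_i^A$, listed there for self-adjoint $A$, should be read for positive semidefinite $A$, where it is automatic. It fails for $A=-I$ on $\R$.
\end{remark}

In Banach spaces, singular vectors are replaced by the factors of a best approximant.

\begin{theorem}\label{th:banach}
Let $n\ge1$, and let $E_1,E_2$ be Banach spaces satisfying one of the following:
\begin{itemize}
\item[(H1)] $E_1$ is Asplund, and $E_2$ is isometric to the dual of an Asplund space;
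\item[(H2)] $E_1^*$ and $E_2$ are separable, and $E_2$ is isometric to the range of a contractive projection in a dual Banach space.
\end{itemize}
Then there is a Baire one map $A\mapsto(f_1,\dots,f_n,y_1,\dots,y_n)$ from $\bl(E_1,E_2)$ to $(E_1^*)^n\times E_2^n$ such that $\|f_i\|\le2\|A\|$, $\|y_i\|\le1$, and $\sum_if_i\otimes y_i$ is a best rank-$n$ approximant of $A$.

The same holds with $L^q_{E_2}$ in place of $\bl(E_1,E_2)$ and $L^q$ in place of $E_1^*$, provided $E_2$ is as in (H1) or (H2).
\end{theorem}

For example, $E_2=L^1(0,1)$ is allowed in (H2), since the Lebesgue decomposition projects $C[0,1]^*$ contractively onto it.

\begin{proof}
Let $E_2\subseteq W^*$ be the range of a contractive projection $P$. Under (H1), we take $W$ Asplund and $P=I$. Write $\mathscr E(Y)$ for $\bl(E_1,Y)$ or for $L^q_Y$. In the latter case set $E_1:=L^{q'}$, which is separable and reflexive. Give $\tilde G:=(E_1^*)^n\times(W^*)^n$ the maximum norm and its weak$^*$ topology. For $A\in\mathscr E(E_2)$ and $c=(f_i,y_i)_i\in\tilde G$, define
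$$J(A,c):=\Big\|A-\sum_{i=1}^nf_i\otimes y_i\Big\|_{\mathscr E(W^*)} .$$

\step{1}{$J$ is lower semicontinuous for the product of the norm and weak$^*$ topologies.}

The norm of $\mathscr E(W^*)$ is the supremum of the following continuous linear functionals $\tau$. For operators, take $\tau(A)=(Ax)(\eta)$ with $x\in B_{E_1}$ and $\eta\in B_W$. For random variables, take $\tau(A)=\mathbb E[A(g)]$ with $g$ a simple function in the unit ball of $L^{q'}_W$. These functionals norm simple random variables by H\"older duality, and hence all random variables by density.

In both cases $\tau(f\otimes y)$ is a finite sum $\sum_kf(x_k)y(\eta_k)$ with $x_k\in E_1$ and $\eta_k\in W$, which is jointly weak$^*$ continuous. So $J$ is a supremum of continuous functions.

\step{2}{Let $d(A)$ be the distance from $A$ to the elements of $\mathscr E(E_2)$ of rank at most $n$. The sets
$$\tilde\Phi(A):=\{c\in\tilde G:\ \|f_i\|\le2\|A\|,\ \|y_i\|\le1,\ J(A,c)\le d(A)\}$$
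are nonempty and weak$^*$ compact, and $\tilde\Phi^-(C)$ is closed for every weak$^*$ closed $C$.}

Compactness follows from Step 1 and the Banach--Alaoglu theorem. Choose a minimizing sequence $L_k$ with $\|A-L_k\|\le\|A\|$, so that $\|L_k\|\le2\|A\|$. The finite-dimensional space in which $L_k$ takes its values has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Expanding in this basis, and adding zero terms if necessary, we write $L_k=\sum_{i\le n}f_i\otimes y_i$ with $\|f_i\|\le\|L_k\|$ and $\|y_i\|\le1$. By Step 1, any weak$^*$ cluster point of these tuples lies in $\tilde\Phi(A)$.

Next, let $A_k\to A$ and $c_k\in\tilde\Phi(A_k)\cap C$. The sequence $c_k$ is bounded, so it has a weak$^*$ cluster point $c\in C$. Step 1, the continuity of $d$, and the weak$^*$ lower semicontinuity of dual norms give $c\in\tilde\Phi(A)$.

\step{3}{The required selection exists.}

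Under (H1), apply Theorem~\ref{th:sel}(a) to $\tilde\Phi$. Under (H2), let $G:=(E_1^*)^n\times E_2^n$ and $\Phi(A):=\tilde\Phi(A)\cap G$. Applying $P$ to each $y_i$ defines a contractive projection of $\tilde G$ onto $G$. Since $PA=A$, this projection maps $\tilde\Phi(A)$ into $\Phi(A)$. In particular, the closed set $\Phi(A)$ is nonempty.

Let $C$ be a closed ball of $G$, and let $\tilde C$ be the ball of $\tilde G$ with the same center and radius. The projection maps $\tilde C$ into $C$, so $\Phi^-(C)=\tilde\Phi^-(\tilde C)$. This set is closed by Step 2, and Theorem~\ref{th:sel}(b) applies.
\end{proof}

The next lemma is our tool for the converse. It shows that low-rank approximation can reproduce very general selection problems. Given nonempty subsets $C_\xi$ of a Banach space, indexed by $\xi\in[0,1]$, set
$$\widehat C_\xi:=\bigcap_{\delta>0}\overline{\conv}\bigcup_{\theta\in[0,1],\ |\theta-\xi|<\delta}C_\theta .$$

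\begin{lemma}\label{lem:encode}
Let $Z$ be a Banach space, let $n\ge1$, and let $\emptyset\ne C_\xi\subseteq B_Z$ for $\xi\in[0,1]$. There are an equivalent norm on $E:=\R^n\times\R^2\times Z$ and real-analytic curves $a_1,\dots,a_{n+2}:[0,1]\to E$ with the following property. For all $\xi\in[0,1]$ and $1<q\le\infty$, the problem
\begin{equation}\label{eq:tuple}
\text{minimize}\quad\Big\|\big(\|a_j(\xi)-\hat a_j\|\big)_{j=1}^{n+2}\Big\|_{\ell^q}\quad\text{subject to}\quad\dim\operatorname{span}(\hat a_1,\dots,\hat a_{n+2})\le n
\end{equation}
has a solution in $E^{n+2}$, and for every solution the $Z$-component of $-\hat a_1$ belongs to $\widehat C_\xi$.

If $Z$ is a dual space and $\widehat C_\xi$ is defined with weak$^*$ closures, then the norm can be taken to be a dual norm.
\end{lemma}

\begin{proof}
For the last assertion, read all closures and continuous functionals below in the weak$^*$ sense. A weak$^*$ closed unit ball defines a dual norm by the bipolar theorem.

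Let $\gamma(\theta):=(\cos\theta,\sin\theta)$ and $I:=[\pi/3,\,2\pi/3+1]$. As $1<\pi/3$, the intervals $[0,1]$ and $I$ are disjoint compact subsets of $[0,\pi)$. Put $C_\theta:=B_Z$ for $\theta\in I$, and let
$$\Gamma:=\{\pm(\gamma(\theta),z):\ \theta\in[0,1]\cup I,\ z\in C_\theta\}\subseteq G:=\R^2\times Z .$$
The set $\overline{\conv}\,\Gamma$ is bounded and symmetric. It contains $\{0\}\times B_Z$ and the points $\pm(\gamma(\theta),0)$ for $\theta\in I$. It is therefore the unit ball of an equivalent norm on $G$. This norm satisfies $\|(x,z)\|\ge|x|$, where $|\cdot|$ is the Euclidean norm.

\step{1}{If $\xi\in[0,1]$ and $\|(\gamma(\xi),z)\|\le1$, then $z\in\widehat C_\xi$.}

Suppose not. The Hahn--Banach theorem gives $\delta>0$ and a continuous affine function $\lambda$ on $Z$ such that $\lambda(z)>0$, while $\lambda\le0$ on $C_\theta$ for all $\theta\in[0,1]$ with $|\theta-\xi|<\delta$. Leave aside the points $(\gamma(\theta),z')\in\Gamma$ with these values of $\theta$. On the remaining points $(x,z')\in\Gamma$, the quantity $1-x\cdot\gamma(\xi)$ has a positive lower bound. Since $\lambda$ is bounded on $B_Z$, there is $\Lambda>0$ such that
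$$\lambda(z')\le\Lambda\big(1-x\cdot\gamma(\xi)\big)\qquad\text{for all }(x,z')\in\Gamma .$$
This inequality extends to $\overline{\conv}\,\Gamma$. At $(\gamma(\xi),z)$ it reads $\lambda(z)\le0$, a contradiction.

\step{2}{Let $\beta_j:=\gamma(\xi+2\pi(j-1)/3)$ and $b_j:=(\beta_j,0)$ for $j=1,2,3$. Every $y=(x,z)\in G$ satisfies $\sum_j\|b_j-y\|\ge3$. Equality implies that all three terms equal $1$ and that $-z\in\widehat C_\xi$. Equality holds if $x=0$ and $-z\in C_\xi$.}

Since $\sum_j\beta_j=0$,
$$\sum_j\|b_j-y\|\ge\sum_j|\beta_j-x|\ge\sum_j(\beta_j-x)\cdot\beta_j=3 .$$
Equality forces $x$ to be parallel to every $\beta_j$, so $x=0$. Each term then equals $1$, and Step 1 applies to $b_1-y$. Conversely, let $x=0$ and $-z\in C_\xi$. Then all three vectors $b_j-y$ belong to $\Gamma$, because $\beta_3=-\gamma(\xi+\pi/3)$ and both $\xi+\pi/3$ and $\xi+2\pi/3$ lie in $I$. Such a $y$ has norm at most $1$, so we also obtain $\|b_j\|\le2$.

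\step{3}{Problem \eqref{eq:tuple} reduces to Step 2.}

Give $E=\R^n\times G$ the norm $|s|_1+\|g\|$, and let $\epsilon_i$ be the coordinate vectors of $\R^n$. Define
$$a_j:=(15\epsilon_1,b_j)\quad(j=1,2,3),\qquad a_{i+2}:=(15\epsilon_i,0)\quad(i=2,\dots,n).$$
Choose $y$ that gives equality in Step 2. The tuple with $\hat a_j=(15\epsilon_1,y)$ for $j\le3$ and $\hat a_j=a_j$ for $j>3$ is admissible. Its cost is $3^{1/q}$.

Now let $(\hat a_j)$ be any admissible tuple of cost at most $3^{1/q}$. Each error is at most $3$, so $\|\hat a_{i+2}-(15\epsilon_i,0)\|\le5$ for $i=1,\dots,n$. For $t\in\R^n$, the vector $(s,g):=\sum_it_i\hat a_{i+2}$ consequently satisfies $|s|_1\ge10|t|_1$ and $\|g\|\le5|t|_1$. Thus $\hat a_3,\dots,\hat a_{n+2}$ span the graph of a linear map $T:(\R^n,|\cdot|_1)\to G$ with $\|T\|\le\frac12$. By admissibility, this graph also contains $\hat a_1$ and $\hat a_2$.

Write $\hat a_j=(s_j,Ts_j)$ and $y':=15\,T\epsilon_1$. For $j\le3$,
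$$\|a_j-\hat a_j\|=|15\epsilon_1-s_j|_1+\|b_j-Ts_j\|\ge\tfrac12|15\epsilon_1-s_j|_1+\|b_j-y'\| .$$
By H\"older's inequality, the three left-hand sides sum to at most $3$. Hence $s_j=15\epsilon_1$ for $j\le3$, and $y'$ gives equality in Step 2. The first three errors therefore equal $1$, so the minimum in \eqref{eq:tuple} is $3^{1/q}$. Moreover $\hat a_1=(15\epsilon_1,y')$, and Step 2 places the $Z$-component of $-\hat a_1$ in $\widehat C_\xi$.
\end{proof}

\subsection{Parametric SVD}

We first transfer Theorem~\ref{th:hilbert} to families. No gap is assumed, and the parameter space need not be contractible.

\begin{theorem}\label{th:svd}
Let $H_1,H_2,n,D$ be as in Theorem~\ref{th:hilbert}. Let $\Xi$ be a compact metric space and let $\Xi\ni\xi\mapsto A_\xi\in\On$ be continuous. There are an integer $m\le D$ and closed sets
$$\Xi=\Xi_0\supseteq\Xi_1\supseteq\dots\supseteq\Xi_{m+1}=\emptyset$$
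such that the first $n$ singular pairs and the truncated SVD of $A_\xi$ can be chosen continuously on each piece $\Xi_k\setminus\Xi_{k+1}$.

Suppose in addition that $\Xi=[0,1]^p$ and that the family is locally Lipschitz, $C^r$, or real-analytic. Then, on each piece, these maps agree with maps of the same class defined on a neighborhood of the piece in $\Xi$. They are themselves of that class on a dense open subset of $\Xi$.
\end{theorem}

\begin{proof}
The function $\omega(\xi):=\omega_n(A_\xi)$ is upper semicontinuous, so it has a finite maximum $m$. Put $\Xi_k:=\{\omega\ge k\}$, and compose the family with the analytic maps of Theorem~\ref{th:hilbert}(i). The truncated SVD is $\sum_{i\le n}\scl{\cdot}{u_i}A_\xi u_i$, so it inherits the same regularity. Finally, any nonempty open set contains a point at which the restriction of $\omega$ to that set is minimal. By upper semicontinuity, $\omega$ is constant near this point.
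\end{proof}

We now come to the classification in Banach spaces. By composition, condition (b) gives measurable best approximants for every measurable family on any measurable space. Condition (c) asks for far less.

\begin{theorem}\label{th:class}
Let $E_1,E_2$ be Banach spaces and let $n\ge1$. The following are equivalent:
\begin{itemize}
\item[a)] either $\min(\dim E_1,\dim E_2)\le n+1$, or $E_1$ is Asplund and $E_2$ is reflexive;
\item[b)] for all equivalent norms on $E_1$ and $E_2$, there is a Baire one map that assigns a best rank-$n$ approximant to every $A\in\bl(E_1,E_2)$;
\item[c)] for all equivalent norms on $E_1$ and $E_2$, if $[0,1]\ni\xi\mapsto A_\xi$ is a real-analytic curve of operators of rank at most $n+2$, each having a best rank-$n$ approximant, then such approximants can be chosen Borel measurably in $\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
That (b) implies (c) is immediate.

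\step{1}{(a) implies (b).}

If $E_1$ is Asplund and $E_2$ is reflexive, then (H1) holds for all equivalent norms, and Theorem~\ref{th:banach} applies. If one of the dimensions is at most $n$, then $A$ is its own best approximant.

Suppose that $\dim E_1=n+1$. An operator of rank at most $n$ vanishes at some unit vector, so $\sigma_{n+1}(A)\ge\min_{\|x\|=1}\|Ax\|$. This bound is attained by $A-f\otimes Ax$, where $(x,f)$ minimizes $\|Ax\|$ over the compact set $\{\|x\|=\|f\|=f(x)=1\}$. The set of minimizers has closed graph as a function of $A$. By compactness, Theorem~\ref{th:sel}(b) applies and gives a Baire one choice of $(x,f)$.

If $\dim E_2=n+1$, the range of an operator of rank at most $n$ is annihilated by a unit functional. We argue in the same way with $A-(g\circ A)\otimes y$, where $(y,g)$ minimizes $\|g\circ A\|$ over $\{\|y\|=\|g\|=g(y)=1\}$.

\step{2}{If $E_2$ is not reflexive and $\dim E_1\ge n+2$, then (c) fails.}

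Write $E_2\cong\R^{n+2}\times Z$, where $Z$ is not reflexive. Take the sets $C_\xi$ of Lemma~\ref{lem:nonrefl}, and give $E_2$ the norm of Lemma~\ref{lem:encode}. Renorm $E_1$ as $\ell^1_{n+2}\oplus_1E_1'$, and define
$$A_\xi(t,x'):=\sum_{j=1}^{n+2}t_ja_j(\xi).$$
If $\rank L\le n$, then the vectors $\hat a_j:=L(\epsilon_j,0)$ are admissible in \eqref{eq:tuple}, and
\begin{equation}\label{eq:compare}
\max_j\|a_j(\xi)-\hat a_j\|\le\|A_\xi-L\| .
\end{equation}
Every admissible tuple arises from an $L$ that vanishes on $E_1'$, and for such $L$ equality holds. Hence each $A_\xi$ has a best approximant, and every best approximant yields a solution of \eqref{eq:tuple} with $q=\infty$. The map $L\mapsto\hat a_1$ is continuous. A Borel choice of best approximants would thus give a Borel selection of $\widehat C_\xi$, contrary to Lemma~\ref{lem:nonrefl}.

\step{3}{If $E_1$ is not Asplund and $\dim E_2\ge n+2$, then (c) fails.}

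Write $E_1\cong\R^{n+2}\times E_1'$. The space $E_1'$ is not Asplund. Let $Z:=(E_1')^*$ and take the sets $C_\xi$ of Lemma~\ref{lem:nonasp}. Renorm $E_1$ so that $E_1^*$ carries the dual norm of Lemma~\ref{lem:encode}. Renorm $E_2$ as $\ell^\infty_{n+2}\oplus_\infty E_2'$, and define
$$A_\xi x:=\big((a_j(\xi)(x))_{j=1}^{n+2},\,0\big).$$
For $\rank L\le n$, let $\hat a_j\in E_1^*$ be the $j$th coordinate of $L$. This tuple is admissible and satisfies \eqref{eq:compare}, with equality when the $E_2'$-component of $L$ vanishes. We conclude as in Step 2. In this case, Lemma~\ref{lem:nonasp} rules out even a Lebesgue measurable choice.
\end{proof}

\begin{remark}
The piecewise continuity of Remark~\ref{rem:closed} does not extend to general norms, even in finite dimensions. Run the construction of Step 2 with $Z=\R$ and $C_\xi=\{\varphi(\xi)\}$, where $\varphi:[0,1]\to[0,1]$ is increasing and jumps exactly at the rationals of $(0,1)$. Then $\widehat C_\xi=\{\varphi(\xi)\}$ for irrational $\xi$, so no choice of best approximants is continuous on any interval. By Baire's theorem, no choice is continuous on each member of a countable closed cover of $[0,1]$.
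\end{remark}

\subsection{Parametric POD}

Both results have counterparts for random variables.

\begin{theorem}\label{th:pod}
Let $H$ be a separable Hilbert space and let $\Xi$ be a compact metric space. Let $\Xi\ni\xi\mapsto X_\xi\in L^2_H$ be continuous, with $\rank B_{X_\xi}\ge n$ for all $\xi$. Then all the conclusions of Theorem~\ref{th:svd}, with $N=\dim H$, hold for the first $n$ POD modes and for the projection onto their span.
\end{theorem}

\begin{proof}
The map $X\mapsto B_X$ is a bounded quadratic map from $L^2_H$ to $\cmpts(H,H)$, hence it is analytic. Apply Theorem~\ref{th:svd} to $B_{X_\xi}$.
\end{proof}

\begin{theorem}\label{th:podclass}
Assume that the probability space has no atoms. Let $E$ be a Banach space, $n\ge1$ and $1<q<\infty$. The following are equivalent:
\begin{itemize}
\item[a)] $E$ is reflexive;
\item[b)] for every equivalent norm on $E$, there is a Baire one map that assigns a best rank-$n$ approximant to every $X\in L^q_E$;
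\item[c)] for every equivalent norm on $E$, if $[0,1]\ni\xi\mapsto X_\xi\in L^q_E$ is a real-analytic curve of random variables, each taking at most $n+2$ values and having a best rank-$n$ approximant, then such approximants can be chosen Borel measurably in $\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{th:banach} shows that (a) implies (b), which in turn implies (c). Suppose that $E$ is not reflexive, and renorm it by Lemmas~\ref{lem:encode} and~\ref{lem:nonrefl}. Split the sample space into events $S_1,\dots,S_{n+2}$ of equal probability, and let $X_\xi:=\sum_j\mathbf 1_{S_j}a_j(\xi)$.

If $Y\in L^q_E$ has rank at most $n$, then the vectors $\hat a_j:=\mathbb E[Y\mid S_j]$ are admissible in \eqref{eq:tuple}. By Jensen's inequality,
$$\frac1{n+2}\sum_j\|a_j(\xi)-\hat a_j\|^q\le\mathbb E\|X_\xi-Y\|^q,$$
with equality if $Y$ is constant on each $S_j$. Hence best approximants exist, and each of them yields a solution of \eqref{eq:tuple}. As $Y\mapsto\hat a_1$ is continuous, a Borel choice would contradict Lemma~\ref{lem:nonrefl}.
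\end{proof}

\section{Implications for deep learning surrogates}\label{sec:nn}

Fix a continuous nonpolynomial activation $\rho$. Let $\mathscr N_\rho(p,N,n)$ be the set of feedforward networks from $[0,1]^p$ to $\R^{N\times n}$. It is uniformly dense in the continuous maps \cite{leshno}.

In the absence of a gap, \cite[Corollary 4.1]{franco} provides networks that are nearly optimal on average with respect to a prescribed measure. For continuous families, our results give a single sequence of networks that converges at \emph{every} parameter, including the crossings.

\begin{corollary}
Let $[0,1]^p\ni\xi\mapsto\mathbf A_\xi\in\R^{N\times N}$ be continuous and let $1\le n\le N$. Let $\|\cdot\|$ be the Frobenius norm, or the operator norm induced by any two norms on $\R^N$. There are uniformly bounded networks $\mathbf U_k,\mathbf V_k\in\mathscr N_\rho(p,N,n)$ such that, for every $\xi$, the matrices $\mathbf V_k(\xi)\mathbf U_k(\xi)^\top$ converge to a minimizer of $\|\mathbf A_\xi-\mathbf L\|$ over $\rank\mathbf L\le n$. In particular,
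$$\int\|\mathbf A_\xi-\mathbf V_k(\xi)\mathbf U_k(\xi)^\top\|\,\mu(d\xi)\longrightarrow\int\min_{\rank\mathbf L\le n}\|\mathbf A_\xi-\mathbf L\|\,\mu(d\xi)$$
for all finite Borel measures $\mu$ simultaneously.
\end{corollary}

\begin{proof}
There are bounded Baire one maps $\mathbf U,\mathbf V$ such that $\mathbf V(\xi)\mathbf U(\xi)^\top$ is optimal for every $\xi$. For operator norms, this follows from Theorem~\ref{th:banach}. For the Frobenius norm, take the columns $\sigma_iu_i$ and $v_i$ from Remark~\ref{rem:closed}. They are continuous on each member of an increasing sequence of closed sets covering $[0,1]^p$, and their Tietze extensions from these sets converge pointwise.

Choose continuous maps converging pointwise to $\mathbf U$ and $\mathbf V$, and truncate their entries to make them uniformly bounded. Then approximate the $k$th pair by networks, uniformly within $1/k$. The last assertion follows by dominated convergence.
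\end{proof}

\section{Conclusions}\label{sec:end}

In Hilbert spaces, singular vectors and POD modes can be chosen as smooth as the data on finitely many pieces of a compact parameter space, as long as the rank stays at least $n$. For singular vectors in finite dimensions, the optimal number of pieces is $nN-n(n+1)/2+1$. In Banach spaces of dimension at least $n+2$, measurable best approximation survives every renorming exactly when the domain is Asplund and the codomain is reflexive.

Two questions are left open. Our lower bound concerns singular vectors, and the truncated operator alone might be selectable on fewer pieces. Also, for a fixed pair of norms, Theorem~\ref{th:banach} gives sufficient conditions only.

\appendix

\section{Auxiliary results in Hilbert spaces}

\begin{lemma}\label{lem:bruhat}
Let $w\ne w'$ be $n$-tuples, each consisting of distinct positive integers, and use the notation of \eqref{eq:rank} and \eqref{eq:length}. If $r_{ij}(w')\ge r_{ij}(w)$ for all $i\le n$ and all $j$, then $\ell(w')<\ell(w)$.
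\end{lemma}

\begin{proof}
Let $m$ be the largest entry of the two tuples. Extend each tuple to a permutation of $\{1,\dots,m\}$ by appending the unused values in increasing order. Then $\ell$ is the number of inversions of the extension. For $i>n$ we have
$$r_{ij}=\min(j,\ r_{nj}+i-n),$$
so the assumed inequalities hold for all $i,j\le m$. By the rank criterion \cite[Theorem 2.1.5]{bb}, these inequalities say that $w'$ precedes $w$ in the Bruhat order. The number of inversions is strictly increasing along this order.
\end{proof}

\begin{lemma}\label{lem:section}
Let $P$ be a continuous map from a metric space $M$ to the rank-one orthogonal projections of $\R^m$. Suppose that a unit vector $u(x)$ in the range of $P(x)$ can be chosen continuously on a subset $S\subseteq M$. Then such a choice also exists on an open set containing $S$.
\end{lemma}

\begin{proof}
For $x\in S$, choose $r_x>0$ such that $|u(x')-u(x)|<1/3$ for $x'\in S\cap B(x,2r_x)$, and $\|P(y)-P(x)\|<1/3$ for $y\in B(x,r_x)$. On the union of the open balls $B(x,r_x)$, take a locally finite partition of unity $(\chi_x)$ subordinate to them, and set
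$$s(y):=P(y)\sum_x\chi_x(y)u(x).$$
Fix $y$. Among the finitely many $x$ with $\chi_x(y)>0$, let $x_0$ have the largest radius. All these points lie in $B(x_0,2r_{x_0})$, so $|s(y)-u(x_0)|<2/3$. Hence $s$ does not vanish, and $s/|s|$ is the required choice.
\end{proof}

\section{Auxiliary results in Banach spaces}

The tightness argument in the next proof follows an idea of Kaufman \cite{kaufman1}.

\begin{lemma}\label{lem:nonrefl}
If $Z$ is a nonreflexive Banach space, there are nonempty sets $C_\xi\subseteq B_Z$, $\xi\in[0,1]$, such that $\xi\mapsto\widehat C_\xi$ has no Borel selection.
\end{lemma}

\begin{proof}
By rescaling, it suffices to find uniformly bounded sets. Choose $g\in Z^*$ and $z_0\in Z$ with $g(z_0)=1$. The space $\ker g$ is not reflexive. By James's criterion \cite{james}, there are vectors $z_j\in\ker g$ and functionals $f_i\in(\ker g)^*$, for $i,j\ge1$, all of norm at most one, such that
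$$f_i(z_j)\ge\tfrac12\quad(i\le j),\qquad f_i(z_j)=0\quad(i>j).$$
On the Baire space $\mathcal N:=\mathbb N_+^{\mathbb N_+}$, define $\psi(\alpha):=\sum_{k\ge1}2^{-k}z_{\alpha_k}$.

There exist two disjoint coanalytic subsets of $[0,1]$ that no Borel set separates \cite[Section 35.A]{kechris}. Their complements $S_0,S_1$ are nonempty analytic sets that cover $[0,1]$. Choose continuous surjections $h_\iota:\mathcal N\to S_\iota$, and set
$$C_\xi:=\{\iota z_0+\psi(\alpha):\ \iota\in\{0,1\},\ h_\iota(\alpha)=\xi\}.$$
These sets are nonempty and uniformly bounded.

Let $z\in\widehat C_\xi$. There are finitely supported probability measures $\mu_m$ on $\{(\iota,\alpha):|h_\iota(\alpha)-\xi|<1/m\}$ such that $\int(\iota z_0+\psi(\alpha))\,d\mu_m\to z$ in norm. Consequently $\mu_m(\{1\}\times\mathcal N)\to g(z)$, and the vectors $y_m:=\int\psi(\alpha)\,d\mu_m$ converge in the closed span of $(z_j)_{j\ge1}$.

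The bounded sequence $f_i$ tends to zero pointwise on this closed span, hence uniformly on its compact subsets. So $\sup_mf_i(y_m)\to0$. Since
$$f_i(y_m)\ge2^{-k-1}\mu_m\{\alpha_k\ge i\},$$
for each $\varepsilon>0$ we can choose integers $i_k$ with $\sup_m\mu_m\{\alpha_k\ge i_k\}\le\varepsilon2^{-k}$. The set $\mathcal K:=\{\alpha:\alpha_k<i_k\text{ for all }k\}$ is compact, and $\mu_m\{\alpha\notin\mathcal K\}\le\varepsilon$ for all $m$.

Suppose that $\xi\notin S_\iota$. The compact set $h_\iota(\mathcal K)$ is then at positive distance from $\xi$, so $\mu_m(\{\iota\}\times\mathcal K)=0$ for large $m$. As $\varepsilon$ was arbitrary, $\mu_m(\{\iota\}\times\mathcal N)\to0$. Thus $g(z)=1$ if $\xi\notin S_0$, and $g(z)=0$ if $\xi\notin S_1$.

If $z(\xi)\in\widehat C_\xi$ were a Borel selection, the Borel set $\{\xi:g(z(\xi))=1\}$ would separate the two coanalytic sets. This is impossible.
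\end{proof}

\begin{lemma}\label{lem:nonasp}
If $E$ is not Asplund, there are nonempty sets $C_\xi\subseteq B_{E^*}$, $\xi\in[0,1]$, with the following property. If $\widehat C_\xi$ is defined with weak$^*$ closures, then no selection of $\xi\mapsto\widehat C_\xi$ is Lebesgue measurable for the norm topology of $E^*$.
\end{lemma}

\begin{proof}
Let $V\subseteq E$ be a separable subspace with nonseparable dual. There are $\delta>0$ and an uncountable set $\Gamma\subseteq B_{V^*}$ whose points are at mutual distances greater than $\delta$. Give $B_{V^*}$ its weak$^*$ topology, which is compact and metrizable. After discarding countably many points, we may assume that every open set meeting $\Gamma$ contains uncountably many of its points.

We use the standard Cantor construction. Inside an open set meeting $\Gamma$, choose two points of $\Gamma$ and a vector of $B_V$ on which they differ by more than $\delta$. The two points have arbitrarily small neighborhoods whose closures lie in the given open set and are at norm distance at least $\delta$ from each other. Iterating, with metric diameters tending to zero, we obtain a weak$^*$ continuous map $\varphi:\{0,1\}^{\mathbb N}\to B_{V^*}$ that sends distinct points to functionals at norm distance at least $\delta$.

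Identify $\{0,1\}^{\mathbb N}$ with a Cantor set $\Delta\subseteq[0,1]$ of positive measure that contains $0$ and $1$. Extend $\varphi$ affinely across the gaps of $\Delta$. The extension is weak$^*$ continuous and takes values in $B_{V^*}$. Put
$$C_\xi:=\{f\in B_{E^*}:\ f|_V=\varphi(\xi)\},$$
which is nonempty by the Hahn--Banach theorem. For each $x\in V$, the function $\theta\mapsto\varphi(\theta)(x)$ is continuous. Hence every $f\in\widehat C_\xi$ also satisfies $f|_V=\varphi(\xi)$.

Any selection $z$ of $\widehat C_\xi$ therefore satisfies $\|z(\xi)-z(\xi')\|\ge\delta$ for distinct $\xi,\xi'\in\Delta$. Let $S\subseteq\Delta$ be a set that is not Lebesgue measurable. Then $z(S)$ is norm closed and $\Delta\cap z^{-1}(z(S))=S$. So $z$ is not Lebesgue measurable.
\end{proof}

\end{document}
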